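# Multi-Step Stochastic ADMM in High Dimensions: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Sedghi, Anandkumar and Jonckheere state that an epoch-based stochastic ADMM estimates an $s$-sparse minimizer in $d$ dimensions with squared error $\mathcal O(s\log d/T)$ after $T$ steps. They state a companion bound for sparse plus low rank matrix decomposition. We show that both claims are false for the algorithms as printed: on a quadratic loss, the iterates need a number of steps linear in the dimension to halve their error. We then prove the announced rates for a repaired ADMM, which uses a Bregman proximal term and averages the block carrying the regularizer. Two lemmas and an induction cover both problems, with growing or equal epoch lengths. The proof needs no batch estimator and no bound on the dual variable. For $p\times p$ matrices, it also removes the term of order $1/p$ from the approximation error.

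## 1 Introduction

Stochastic first-order methods process one sample per step, which suits large learning problems. In high dimensions, we also want their error to depend on the sparsity or rank of the solution, and only weakly on the dimension. The alternating direction method of multipliers (ADMM) is attractive here because it treats the loss and each regularizer in separate updates.

Sedghi, Anandkumar and Jonckheere [SAJ] run stochastic ADMM in epochs, inside norm balls of decreasing radius. Their algorithms are REASON 1 for sparse vectors and REASON 2 for matrix decomposition. Their Theorems 1 and 2 concern equal epoch lengths, and their Theorems 3 and 4 concern growing ones. Our aim is a short proof of these guarantees. The printed statements turn out to be false, so **what we prove is a corrected version, for modified algorithms**.

**Theoretical implications:** Propositions 1 and 2 give counterexamples to the printed statements. Theorems 1 and 2 establish the announced rates for the repaired algorithms, and Corollary 1 gives a valid bound for the original REASON 1. See Table 1. The differences between our bounds and those displayed in [SAJ] are listed after each theorem.

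**Practical implications:** The repaired methods use one sample per step, and the regularizers are still handled by thresholding and clipping. The projection onto a ball becomes a somewhat more expensive Bregman step (Appendix D). We have not optimized constants or run experiments.

**Related Work: ADMM:** Stochastic ADMM is analyzed by Ouyang et al. [OHTG], and Bregman proximal terms in online ADMM appear in Wang and Banerjee [WB]. Our telescoping identity is the standard one behind ergodic ADMM bounds [HY]. We combine it with the usual analysis of stochastic mirror descent [NJLS].

**Related Work: Sparse Optimization:** The rate $s\log d/T$ is known for other algorithms. Agarwal, Negahban and Wainwright [ANW1] obtain it by dual averaging with shrinking balls and an $\ell_q$ prox function, and we borrow that geometry. The shortest arguments we know treat mirror descent on smooth losses. They either hard-threshold after each stage [JKT, FJL] or convert a penalized objective gap directly into an $\ell_1$ error [IBJP, Lemma 3.1]. The latter is the closest precedent for our Lemma 2. Levy and Duchi [LD] show that Euclidean methods are suboptimal in $\ell_1$ geometry, using linear losses and unconstrained updates. Our counterexamples exhibit this effect with projections and strongly convex losses.

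**Related Work: Matrix Decomposition:** The batch problem is treated by Agarwal, Negahban and Wainwright [ANW2]. We use their idea of bounding the interaction of the two components by $\ell_1$–$\ell_\infty$ duality, but none of their theorems.

**Overview of Proof Techniques:** (1) We bound the objective gap of one epoch, keeping the final dual term in the inequality. (2) That term is the squared disagreement between the two ADMM blocks. It lets us combine the curvature of the loss in one block with the regularizer in the other, and this contracts the error. (3) We add up the epoch lengths.

| Method | Squared error |
|---|---|
| REASON 1, as printed | at least $R_1^2/4$ for $T\le d/4$ on an example; $\mathcal O(sd/T)$ after retuning |
| Algorithm 1 | $\mathcal O(s\log d/T)$ |
| REASON 2, as printed | at least $R_1^2/4$ for $T\le p^2/4$ on an example |
| Algorithm 2 | $\mathcal O\big((s+r)\beta^2\log p/T+(s+r)\alpha^2/p^2\big)$ |

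*Table 1. Here $R_1$ is the initial radius. Upper bounds use growing epochs and suppress $G,\sigma,\gamma$, the confidence level and a $\log\log T$ term.*

### 1.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. The norms $\|\cdot\|_1$, $\|\cdot\|_q$ and $\|\cdot\|_\infty$ are entrywise. The nuclear, Schatten-$q$ and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_{(q)}$ and $\|\cdot\|_{\rm op}$. Entrywise soft thresholding at level $\nu$ is $\mathrm{Shrink}_\nu$. The letter $C$ denotes universal constants. We assume $d\ge3$ and put $q=1+1/\log d$.

## 2 Problem Formulation

We minimize $f(\theta)=\mathbb E f(\theta,\omega)$. Each step draws an independent sample $\omega$ and observes $\nabla f(\theta,\omega)$, whose mean $\nabla f(\theta)$ is a subgradient of $f$. The gradient error is $e=\nabla f(\theta,\omega)-\nabla f(\theta)$. Smoothness is not assumed.

In *sparse optimization*, the minimizer $\theta^*\in\mathbb R^d$ has at most $s$ nonzero entries, where $s\ge1$. In *matrix decomposition*, the minimizer is $M^*=S^*+L^*\in\mathbb R^{p\times p}$, where $S^*$ has at most $s$ nonzero entries and $L^*$ has rank at most $r$. There we want to estimate both components.

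## 3 $\ell_1$ Regularized Stochastic Optimization

### 3.1 Epoch-based Online ADMM Algorithm

Let $\psi(\theta)=8\log d\,\|\theta\|_q^2$. In an epoch with center $c$, we use the Bregman divergence

$$B(\theta,\theta')=\psi(\theta-c)-\psi(\theta'-c)-\langle\nabla\psi(\theta'-c),\theta-\theta'\rangle .$$

**Algorithm 1.** The input is a center $c_1$ and a radius $R_1$ with $\|c_1-\theta^*\|_1\le R_1$. In epoch $i=1,\dots,K$, set $\theta_0=y_0=c_i$ and $z_0=0$. For $k=0,\dots,T_i-1$, let $g_k=\nabla f(\theta_k,\omega_k)$ and

$$\begin{aligned}
\theta_{k+1}&=\mathop{\rm argmin}_{\|\theta-c_i\|_1\le R_i}\Big\{\langle g_k-z_k,\theta\rangle+\frac\rho2|\theta-y_k|^2+\rho_xB(\theta,\theta_k)\Big\},\\
y_{k+1}&=\mathrm{Shrink}_{\lambda_i/\rho}(\theta_{k+1}-z_k/\rho),\\
z_{k+1}&=z_k-\rho(\theta_{k+1}-y_{k+1}).
\end{aligned}$$

Then set $c_{i+1}=T_i^{-1}\sum_{k=1}^{T_i}y_k$ and $R_{i+1}=R_i/\sqrt2$. The output is $\hat\theta=c_{K+1}$.

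REASON 1, with its prescribed dual step $\tau=\rho$, differs in two places. It uses $\frac12|\theta-\theta_k|^2$ in place of $B(\theta,\theta_k)$, and its next center is $T_i^{-1}\sum_{k=0}^{T_i-1}\theta_k$.

### 3.2 High-dimensional Guarantees

We impose the assumptions of [SAJ] on the ball $\|\theta-\theta^*\|_1\le3R_1$.

**Assumption A1: Local strong convexity.** The function $f$ is $\gamma$-strongly convex with respect to $|\cdot|$, where $\gamma>0$.

**Assumption A2: Sub-Gaussian stochastic gradients.** $\mathbb E\exp(\|e\|_\infty^2/\sigma^2)\le\exp(1)$.

**Assumption A3: Local Lipschitz condition.** $\|\nabla f(\theta)\|_\infty\le G$.

Fix a confidence parameter $w>0$. In this section $\kappa=s$ and $a=0$. Set

$$\begin{gathered}
\ell_i=w^2+2\log(2i),\qquad D_i^2=(G^2+\sigma^2)\log d+\sigma^2\ell_i,\qquad n_i=\Big\lceil\Big(\frac{32000\,\kappa D_i}{\gamma R_i}\Big)^2\Big\rceil,\\
\lambda_i=\gamma\max\Big\{\frac{R_i}{160\kappa},\,a\Big\},\qquad \rho_x=\frac{D_i\sqrt{T_i}}{R_i\log d},\qquad \gamma\le\rho\le\frac{D_i\sqrt{T_i}}{R_i}.
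\end{gathered}\tag{1}$$

Let the budget be $T\ge n_1$, so that one epoch can be completed, and put

$$k_T=\log_2\frac{\gamma^2R_1^2T}{\kappa^2D_1^2}.$$

We consider two schedules.

- *Growing epochs:* $T_i=n_i$, and $K$ is the largest integer with $n_1+\dots+n_K\le T$.
- *Equal epochs:* $T_i=\lfloor T/K\rfloor$, and $K$ is the largest integer with $Kn_K\le T$.

**Theorem 1.** *Under A1–A3, Algorithm 1 with parameters (1) and growing epochs satisfies, with probability at least $1-\exp(-w^2)$,*

$$|\hat\theta-\theta^*|^2\le\frac{Cs}{\gamma^2T}\Big[(G^2+\sigma^2)\log d+\sigma^2(w^2+\log k_T)\Big].$$

*With equal epochs, the bound holds with an extra factor $k_T$.*

The proof is in Appendices A and B.

**Comparison with [SAJ]:** For bounded $G$ and $\sigma$, this is the bound of their Theorem 3. When $k_T=\mathcal O(\log d)$, equal epochs lose the factor $\log d$ that they announce.

Their displayed bounds differ in two respects. They have $\log d$ where we have $(G^2+\sigma^2)\log d$, and their equal-epoch factor is $\log d/k_T$, which tends to zero as $T\to\infty$. No method can dispense with the product $\sigma^2\log d$ or gain such a vanishing factor (Appendix C.3). We do not claim that our dependence on $G$ is optimal.

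### 3.3 The Original Iteration

**Proposition 1.** *Suppose $5R_1+3\lambda_i\le1/2$ for all $i$. There is a quadratic loss satisfying A1–A3, with $s=\gamma=\sigma=G=1$ and $\|c_1-\theta^*\|_1=R_1$, on which REASON 1 behaves as follows. For all epoch lengths, all penalties $\rho,\rho_x>0$ and every sample path, any average $\bar\theta$ of iterates from the first $d/4$ steps has $|\bar\theta-\theta^*|^2\ge R_1^2/4$.*

The proof is in Appendix C.1. To apply it, take $R_1=1/\log d$ and $T=\lfloor d/4\rfloor$, with $\rho_x$ fixed and $w$ a large constant. Both parameter choices in [SAJ] give $\lambda_i^2=\mathcal O(R_1\sqrt{\log d})\to0$. The squared error is therefore at least $1/(4\log^2d)$ for large $d$, whereas their Theorems 1 and 3 assert $\mathcal O(\log d/d)$.

**Remark on the printed statements:** Theorems 1 and 2 of [SAJ] set $T_0=T\log d/k_T$ and assume $T_0=\mathcal O(\log d)$, with $p$ for $d$ in the matrix case. Read literally, this forces $T=\mathcal O(k_T)$, so $T$ is bounded whenever $\gamma R_1$ is, and no rate is asserted. We read the condition as $T_0=\Omega(\log d)$, which is what their Lemma 7 uses. We also restore the missing minus sign in the probability in their Theorem 1. Their Theorems 3 and 4 need neither adjustment.

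Our proof does apply to the original iteration, at the cost of a factor of the dimension (Appendix B.2).

**Corollary 1.** *Replace $\log d$ by $d$ in (1). Then REASON 1, with proximal penalty $d\rho_x$, satisfies Theorem 1 with $d$ in place of $\log d$.*

## 4 Extension to Doubly Regularized Stochastic Optimization

### 4.1 Epoch-based Multi-Block ADMM Algorithm

Write $x=(S,L)$, $x^*=(S^*,L^*)$ and $\|x\|=\|S\|_1+\|L\|_*$. Each regularizer or constraint receives its own copy of a variable. Put $Ax=(S,L,L)$ and, for $y=(y^1,y^2,y^3)$,

$$h(y)=\begin{cases}\lambda_i\big(\|y^1\|_1+\|y^2\|_*\big)&\text{if }\|y^3\|_\infty\le\alpha/p,\\+\infty&\text{otherwise.}\end{cases}$$

Let $d=p^2$, and define $B$ as before from $\psi(x)=8\log d\,(\|S\|_q^2+\|L\|_{(q)}^2)$. The feasible set around a center $c_i=(c_i^1,c_i^2)$ is

$$X_i=\{(S,L):\|S-c_i^1\|_1\le R_i,\ \|L-c_i^2\|_*\le R_i\}.$$

From now on, in the matrix case, $\kappa=s+2r$ and $a=\alpha/p$.

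**Algorithm 2.** The input satisfies $\|c_1-x^*\|\le R_1$. In epoch $i=1,\dots,K$, set $x_0=c_i$, $y_0=Ac_i$ and $z_0=0$. For $k=0,\dots,T_i-1$, let $g_k$ consist of two copies of $\nabla f(S_k+L_k,\omega_k)$, and

$$\begin{aligned}
x_{k+1}&=\mathop{\rm argmin}_{x\in X_i}\Big\{\langle g_k,x\rangle-\langle z_k,Ax\rangle+\frac\rho2|Ax-y_k|^2+\rho_xB(x,x_k)\Big\},\\
y_{k+1}&=\mathop{\rm argmin}_y\Big\{h(y)+\frac\rho2|y-Ax_{k+1}+z_k/\rho|^2\Big\},\\
z_{k+1}&=z_k-\rho(Ax_{k+1}-y_{k+1}).
\end{aligned}\tag{2}$$

Then set $c_{i+1}=T_i^{-1}\sum_{k=1}^{T_i}(y_k^1,y_k^2)$ and $R_{i+1}=R_i/\sqrt2$. Stop early if $R_i<160\kappa a$. The output $(\hat S,\hat L)$ is the last center computed.

Besides making the two changes of Section 3.1, this rearranges the splitting of REASON 2. Its variable $M$ is eliminated, and the balls and the regularizers lie in different blocks. The updates still separate over the individual matrices.

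### 4.2 High-dimensional Guarantees

On the set $\{S+L:\|x-x^*\|\le3R_1\}$, we assume A1, the bound $\|\nabla f\|_{\rm op}\le G$ as the matrix form of A3, and the following.

**Assumption A4: Spectral bound on the gradient error.** $\mathbb E\exp\big(\|e\|_{\rm op}^2/(\beta\sigma)^2\big)\le\exp(1)$, where $\beta=\beta(p)$. This follows from A2 and A4 of [SAJ].

**Assumption A5: Bound on spikiness.** $\|L^*\|_\infty\le\alpha/p$.

Strong convexity is required only in $S+L$. We use the parameters and schedules of Section 3.2, with $\beta\sigma$ in place of $\sigma$.

**Theorem 2.** *Under these assumptions, Algorithm 2 with growing epochs satisfies, with probability at least $1-\exp(-w^2)$,*

$$|\hat S-S^*|^2+|\hat L-L^*|^2\le\frac{C(s+r)}{\gamma^2T}\Big[(G^2+\beta^2\sigma^2)\log p+\beta^2\sigma^2(w^2+\log k_T)\Big]+C(s+r)\frac{\alpha^2}{p^2}.$$

*With equal epochs, the first term has an extra factor $k_T$.*

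The proof is the same as that of Theorem 1.

**Comparison with [SAJ]:** The first term has the order $(s+r)\beta^2\log p/T$ announced in their introduction and Table 2. Their displayed Theorem 4 omits $G$, $\gamma$ and the factor $\log p$ on $\beta^2\sigma^2$ from this term; we do not prove that sharper form.

Our spectral bound on $\nabla f$ is weaker than the bound $\|\nabla f\|_1\le G$ that their proof uses to control the dual variable. If only $\|\nabla f\|_\infty\le G$ is known, as their A3 literally says, Theorem 2 applies with $pG$ in place of $G$.

**Approximation Error:** Their approximation error is $\alpha^2/p+(s+r)\alpha^2/(\gamma^2p^2)$, and they leave open whether an online method can improve it. For constant $\gamma$, Theorem 2 removes the first summand. When $r=\mathcal O(s)$, what remains has the batch order $s\alpha^2/p^2$ of [ANW2].

### 4.3 The Original Iteration

**Proposition 2.** *Let $p\ge2$ be a power of two. Run REASON 2 from zero with both initial radii equal to $R_1$. Suppose that $\tau=\rho\ge1/R_1$ and $(29+56\rho_x)R_1+\lambda_i\le1/2$ in every epoch. There is a quadratic loss with $s=r=\gamma=\sigma=G=\alpha=1$, $\beta=\sqrt p+1$ and $\|x^*\|=R_1$ such that, on every sample path, any average $\bar S$ of iterates from the first $p^2/4$ steps has $|\bar S-S^*|^2\ge R_1^2/4$.*

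The proof is in Appendix C.2. Take $R_1=1/\log p$ and $T=p^2/4$, again with $\rho_x$ and $w$ fixed. Both schedules of [SAJ] have $T_i=\Omega(p\log^2p)$. Their parameters then satisfy $\rho R_1\to\infty$ and $\lambda_i\to0$, so the proposition applies. The squared error is at least $1/(4\log^2p)$, whereas their Theorems 2 and 4 assert $\mathcal O(\log p/p)$.

## 5 Proof Ideas and Discussion

1. **Where the original argument fails.** The one-step ADMM inequality contains the noise term $\langle e_k,\theta^*-\theta_{k+1}\rangle$. Appendix B.1 of [SAJ] keeps only its martingale part and omits $\langle e_k,\theta_k-\theta_{k+1}\rangle$. A Euclidean proximal term absorbs the omitted part at a cost proportional to $|e_k|^2$, which can be $d\sigma^2$. With $B$, the cost is proportional to $\|e_k\|_\infty^2$.

2. **No dual bound is needed.** After $n$ steps, the averages satisfy $A\bar x-\bar y=-z_n/(\rho n)$. The ADMM potential already puts $|z_n|^2$ on the favorable side of the inequality. Because we output $\bar y$, this Euclidean control of the residual suffices.

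3. **No batch estimator is needed.** Every inequality compares directly with $x^*$. The analysis of regularized epoch minimizers, and the transfers of error bounds to and from them, disappear.

4. **Equal epochs need no separate analysis.** We choose the number of epochs so that $x^*$ stays feasible in all of them.

## 6 Conclusion

The Euclidean REASON iterations do not attain their stated guarantees. With a proximal term suited to the regularizer, and with the average taken in the regularizer block, multi-step ADMM attains the announced rates for both problems by one short argument.

## Appendix A: Guarantees within a Single Epoch

### A.1 Common Setting

Algorithm 1 is the case of (2) with $x=\theta$, $\|x\|=\|\theta\|_1$, $A=I$, $h=\lambda_i\|\cdot\|_1$ and $X_i$ an $\ell_1$ ball. Let $F(x)$ denote $f(\theta)$ or $f(S+L)$, and let $\|\cdot\|_\circ$ be the dual norm of $\|\cdot\|$. For matrices, $\|(g,g)\|_\circ=\max\{\|g\|_\infty,\|g\|_{\rm op}\}=\|g\|_{\rm op}$, and we write $\sigma$ for $\beta\sigma$.

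In both cases $F$ is convex on $\|x-x^*\|\le3R_1$. For $x_k$ in this ball, the error $e_k=g_k-\nabla F(x_k)$ satisfies

$$\|\nabla F(x_k)\|_\circ\le G,\qquad \mathbb E_ke_k=0,\qquad\mathbb E_k\exp(\|e_k\|_\circ^2/\sigma^2)\le\exp(1),\tag{3}$$

where $\mathbb E_k$ conditions on the past. Also $|x|\le\|x\|$ and $|Ax|^2\le2|x|^2$.

We use one external result [BCL]: for $1<q\le2$, the $\ell_q$ and Schatten-$q$ norms $N$ satisfy

$$\tfrac12\big(N(u+v)^2+N(u-v)^2\big)\ge N(u)^2+(q-1)N(v)^2 .$$

Equivalently, the Bregman divergence of the differentiable function $N^2$ is at least $(q-1)N(u-u')^2$. By Hölder's inequality, the squared $\ell_1$ or nuclear norm is at most $d^{2-2/q}N^2\le8N^2$. Hence, in both cases,

$$B(x,x')\ge\tfrac12\|x-x'\|^2,\qquad B(x,c)=\psi(x-c)\le8\log d\,\|x-c\|^2.\tag{4}$$

Fix an epoch and drop its index. Write $n=T_i$, and let $\bar x,\bar y$ be the averages over $k=1,\dots,n$. Assume that $\|c-x^*\|\le R\le R_1$. Then $x^*\in X$, and every $x\in X$ has $\|x-x^*\|\le3R$. Define

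$$\Gamma=F(\bar x)-F(x^*)+h(\bar y)-h(Ax^*)+\frac{\rho n}2|A\bar x-\bar y|^2 .$$

### A.2 Bounding the Gap

**Lemma 1.** *If $n\ge\log d$, then $\Gamma\le20RD/\sqrt n$ with probability at least $1-2\exp(-\ell)$, conditionally on the earlier epochs.*

*Proof.* Let $\zeta_k=-z_k+\rho(Ax_{k+1}-y_k)$. Optimality of $x_{k+1}$ and the three-point identity for $B$ give

$$\langle g_k,x_{k+1}-x^*\rangle+\langle\zeta_k,A(x_{k+1}-x^*)\rangle\le\rho_x\big[B(x^*,x_k)-B(x^*,x_{k+1})-B(x_{k+1},x_k)\big].\tag{5}$$

Put $u_k=y_k-Ax^*$, $b_k=-z_k/\rho$ and $V_k=\frac\rho2(|u_k|^2+|b_k|^2)$. The dual update reads $Ax_{k+1}-y_{k+1}=b_{k+1}-b_k$. So the second inner product in (5) equals

$$\rho\langle b_{k+1}+u_{k+1}-u_k,\ u_{k+1}+b_{k+1}-b_k\rangle=\rho\langle b_{k+1},u_{k+1}\rangle+V_{k+1}-V_k+\frac\rho2|u_{k+1}-u_k+b_{k+1}-b_k|^2 .$$

Optimality of $y_{k+1}$ says that $\rho b_{k+1}\in\partial h(y_{k+1})$. The last display is therefore at least $h(y_{k+1})-h(Ax^*)+V_{k+1}-V_k$.

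For the first inner product, let $t=\|x_{k+1}-x_k\|$. Convexity and the Lipschitz bound give

$$\begin{aligned}F(x_{k+1})-F(x^*)&\le\langle g_k-e_k,x_k-x^*\rangle+Gt\\&\le\langle g_k,x_{k+1}-x^*\rangle+\langle e_k,x^*-x_k\rangle+(2G+\|e_k\|_\circ)t .\end{aligned}$$

By (4), the last term is at most $\rho_xB(x_{k+1},x_k)+(4G^2+\|e_k\|_\circ^2)/\rho_x$.

Insert these bounds in (5) and sum over $k<n$. We have $V_0\le\rho R^2$. Since $b_n=n(A\bar x-\bar y)$, we also have $V_n\ge\frac{\rho n^2}2|A\bar x-\bar y|^2$. Jensen's inequality and (4) yield

$$n\Gamma\le\rho R^2+8\rho_xR^2\log d+\frac1{\rho_x}\sum_{k<n}\big(4G^2+\|e_k\|_\circ^2\big)+\sum_{k<n}\langle e_k,x^*-x_k\rangle.\tag{6}$$

It remains to bound the two sums. By (3) and Markov's inequality, $\sum_k\|e_k\|_\circ^2\le\sigma^2(n+\ell)$ except with probability $\exp(-\ell)$.

The variables $\xi_k=\langle e_k,x^*-x_k\rangle/(3R\sigma)$ satisfy $\mathbb E_k\xi_k=0$ and $\mathbb E_k\exp(\xi_k^2)\le\exp(1)$. Hence $\mathbb E_k\exp(\mu\xi_k)\le\exp(\mu^2)$ for all $\mu>0$. For $\mu\le1$, this follows from $\exp(v)\le v+\exp(v^2)$ and Jensen's inequality. For $\mu>1$, it follows from $\mu\xi_k\le(\mu^2+\xi_k^2)/2$. Chernoff's bound gives $\sum_k\xi_k\le2\sqrt{n\ell}$ except with probability $\exp(-\ell)$.

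By (1) and $n\ge\log d$, the four terms of (6) are now at most $1$, $8$, $4$ and $6$ times $RD\sqrt n$. ∎

### A.3 From the Gap to the Error

**Lemma 2.** *Let $\Delta$ be the next center minus $x^*$. If $\rho n\ge\gamma$ and $\lambda\ge\gamma a$, then*

$$\frac\gamma{40}|\Delta|^2+\frac\lambda2\|\Delta\|\le\Gamma+\frac{40\kappa\lambda^2}\gamma .$$

*Proof.* Let $m$ be $\bar\theta-\theta^*$ or $\bar S+\bar L-M^*$, according as $\bar x=\bar\theta$ or $\bar x=(\bar S,\bar L)$. Put $\delta=A\bar x-\bar y$ and $Q=|m|^2+|\delta|^2$. Strong convexity at the minimizer gives

$$\Gamma\ge\frac\gamma2Q+\lambda\big(\|x^*+\Delta\|-\|x^*\|\big).$$

We claim that

$$\|x^*+\Delta\|-\|x^*\|\ge\|\Delta\|-2\sqrt\kappa\,|\Delta|,\qquad|\Delta|^2\le10Q+8a\|\Delta\|.\tag{7}$$

These inequalities give $\Gamma\ge\frac\gamma{20}|\Delta|^2+\frac\lambda2\|\Delta\|-2\lambda\sqrt\kappa|\Delta|$. The lemma follows because $2\lambda\sqrt\kappa|\Delta|\le\frac\gamma{40}|\Delta|^2+40\kappa\lambda^2/\gamma$.

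The first claim is the usual decomposability argument [NRWY]. Split $\Delta=\Delta'+\Delta''$. In the sparse component, $\Delta''$ keeps the entries outside the true support. In the low rank component, it is the projection, on both sides, onto the orthogonal complements of the column and row spaces of $L^*$. Then $\|x^*+\Delta''\|=\|x^*\|+\|\Delta''\|$, so

$$\|x^*+\Delta\|-\|x^*\|\ge\|\Delta\|-2\|\Delta'\|.$$

The sparse component of $\Delta'$ has at most $s$ nonzero entries, and its low rank component has rank at most $2r$. The splitting is orthogonal, so $\|\Delta'\|\le\sqrt\kappa|\Delta'|\le\sqrt\kappa|\Delta|$.

For vectors, the second claim follows from $\Delta=m-\delta$. For matrices, write $\bar y-Ax^*=(\Delta_1,\Delta_2,\Delta_3)$, so that $\Delta=(\Delta_1,\Delta_2)$. Then

$$\Delta_1+\Delta_3=m-\delta_1-\delta_3,\qquad\Delta_2-\Delta_3=\delta_3-\delta_2,\qquad\|\Delta_3\|_\infty\le2a .$$

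The first and third relations give

$$|\Delta_1|^2+|\Delta_3|^2\le3Q-2\langle\Delta_1,\Delta_3\rangle\le3Q+4a\|\Delta_1\|_1 .$$

The second gives $|\Delta_2|^2\le2|\Delta_3|^2+4Q$. Together these prove (7). ∎

## Appendix B: Proof of the Theorems

### B.1 Proof of Theorems 1 and 2

Compare the subgradients at the two points at distance $R_1$ from the minimizer along one coordinate. Strong convexity gives $G\ge\gamma R_1$. Hence $D_i\ge\gamma R_i\sqrt{\log d}$, so the range for $\rho$ in (1) is nonempty and $n_i\ge\log d$. Both schedules have $T_i\ge n_i$ for $i\le K$.

Suppose $\|c_i-x^*\|\le R_i$. Except with probability $2\exp(-\ell_i)$, Lemma 1 gives

$$\Gamma\le\frac{\gamma R_i^2}{1600\kappa}\le\frac{16\kappa\lambda_i^2}{\gamma}.$$

Lemma 2 then gives

$$\|c_{i+1}-x^*\|\le\frac{112\kappa\lambda_i}\gamma,\qquad|c_{i+1}-x^*|^2\le\frac{2240\kappa\lambda_i^2}{\gamma^2}.\tag{8}$$

If $R_i\ge160\kappa a$, the first bound is $0.7R_i<R_{i+1}$, and the induction continues. Otherwise the algorithm stops, with $\lambda_i=\gamma a$. The total failure probability is at most $\sum_i2\exp(-\ell_i)\le\exp(-w^2)$. Outside this event, the squared error of the output is at most

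$$\frac{R_K^2}{10\kappa}+2240\,\kappa a^2.\tag{9}$$

Finally, $n_K\le T$ implies $K+1\le k_T$. Summing a geometric series gives

$$\sum_{i\le K+1}n_i\le\frac{C\kappa^2}{\gamma^2R_K^2}\Big[(G^2+\sigma^2)\log d+\sigma^2(w^2+\log k_T)\Big].$$

By maximality of $K$, the left side exceeds $T$ for growing epochs and $T/k_T$ for equal epochs. Solving for $R_K^2/\kappa$ and substituting in (9) proves both theorems. ∎

### B.2 Proof of Corollary 1

The function $\psi=\frac d2|\cdot|^2$ satisfies (4) with $d$ in place of $\log d$, and it gives the updates of REASON 1. Thus (8) holds with $\bar y$ in place of $c_{i+1}$.

The center used by REASON 1 differs from $\bar y$ by $(b_n+\theta_0-\theta_n)/n$. Since $\|\rho b_n\|_\infty\le\lambda$ and $\rho\ge\gamma$, this difference has $\ell_1$ norm at most $2dR/n\le10^{-8}R/s$. That center therefore has $\ell_1$ error below $R/\sqrt2$ and squared error at most $R^2/s$. The rest of Appendix B.1 is unchanged. ∎

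## Appendix C: Counterexamples

Projection onto an $\ell_1$ ball subtracts a common threshold from all coordinates. Dense noise raises this threshold enough to cancel the signal.

**Lemma 3.** *Let $\Pi$ be Euclidean projection onto $\{u\in\mathbb R^d:\|u-c\|_1\le R\}$, and let $u$ lie in this ball. Suppose $\eta>0$ and $|v_j|\ge|v_1|$ for all $j$. Then $u^+=\Pi(u-\eta v)$ satisfies*

$$|u_1^+-c_1|\le|u_1-c_1|+2R/d,$$

*where subscripts denote coordinates.*

*Proof.* Translate so that $c=0$. The optimality conditions give $u^+=\mathrm{Shrink}_\nu(u-\eta v)$ for some $\nu\ge0$. Hence $|u_j^+|+|u_j|\ge\eta|v_1|-\nu$ for every $j$. Summing over $j$ gives $\eta|v_1|-\nu\le2R/d$. Now use $|u_1^+|\le(|u_1|+\eta|v_1|-\nu)_+$. ∎

In both examples the method starts at zero, and the first coordinate of the target is $R_1$. We will check that every step has the form in Lemma 3. Each center is an average of earlier iterates, so after $t$ steps in total the first coordinate has magnitude at most $2tR_1/d$. For $t\le d/4$ this is at most $R_1/2$, which proves the propositions.

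Below, the $\epsilon_k$ are independent uniform signs. We use throughout that $\sum_iR_i<4R_1$.

### C.1 Proof of Proposition 1

Let $\theta^*=(R_1,0,\dots,0)$ and $H=(0,1,\dots,1)$. Take $f(\theta,\omega)=\frac12|\theta-\omega|^2$ with $\omega_k=\theta^*-\epsilon_kH$. Then $g_k=\theta_k-\theta^*+\epsilon_kH$, and A1–A3 hold. The first update of REASON 1 is

$$\theta_{k+1}=\Pi\Big(\theta_k-\frac{v_k}{\rho+\rho_x}\Big),\qquad v_k=g_k-z_k+\rho(\theta_k-y_k).$$

Optimality in the $y$-update gives $\|z_k\|_\infty\le\lambda_i$. The term $\rho(\theta_k-y_k)$ equals $z_{k-1}-z_k$, or zero when $k=0$. Since $\|\theta_k\|_1\le4R_1$,

$$\|v_k-\epsilon_kH\|_\infty\le5R_1+3\lambda_i\le\tfrac12 .$$

So the first coordinate of $v_k$ has the smallest magnitude, and Lemma 3 applies. ∎

### C.2 Proof of Proposition 2

Let $L^*=0$, and let $S^*$ have the single nonzero entry $R_1$ at position $(1,1)$. Let $H$ be a Hadamard matrix with its $(1,1)$ entry replaced by zero, so that $\|H\|_{\rm op}\le\sqrt p+1$. The same square loss gives $g_k=M_k-M^*+\epsilon_kH$.

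Put $W_k=S_k+L_k$. The two ball constraints give $\|W_k\|_\infty\le8R_1$, and we need nothing else about the $L$-update. Each epoch of REASON 2 starts from $M_0=W_0$ and $Z_0=0$. Its $M$-, $Z$- and $S$-updates can be written

$$\begin{aligned}
(\rho+\rho_x)M_{k+1}&=-g_k+Z_k+\rho W_k+\rho_xM_k,\\
Z_{k+1}&=P_k+\rho(W_{k+1}-W_k),\\
S_{k+1}&=\Pi\big(S_k-(\tau_k/\rho)(P_k+\lambda_iJ_k)\big).
\end{aligned}$$

Here $\tau_k>0$ is its proximal step size, $J_k$ is a subgradient of $\|\cdot\|_1$ at $S_{k+1}$, and

$$P_k:=Z_k-\rho(M_{k+1}-W_k)=g_k+\rho_x(M_{k+1}-M_k).$$

We show by induction that $\|M_k\|_\infty\le28R_1$ and $\|Z_k\|_\infty\le2+16\rho R_1$. Both hold at $k=0$. If they hold at $k$, then $\|g_k\|_\infty\le2$, and $\rho R_1\ge1$ gives

$$(\rho+\rho_x)\|M_{k+1}\|_\infty\le4+24\rho R_1+28\rho_xR_1\le28(\rho+\rho_x)R_1 .$$

It follows that $\|P_k-\epsilon_kH\|_\infty\le(29+56\rho_x)R_1\le\frac12-\lambda_i$. In particular $\|P_k\|_\infty\le2$, which bounds $Z_{k+1}$ and completes the induction.

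Thus $\|P_k+\lambda_iJ_k-\epsilon_kH\|_\infty\le\frac12$ at every step, and Lemma 3 applies to the $S$-update with $d=p^2$. ∎

### C.3 Necessity of $\sigma^2\log d/T$

This is the standard Fano argument. Let $d\ge16$, $T\ge\log d$ and $t^2=\sigma^2\log d/(16T)$. Under hypothesis $j$, let $\omega$ have independent entries $\pm\sigma/2$, with mean $t$ in coordinate $j$ and mean zero elsewhere. The square loss satisfies A1–A3 with $s=\gamma=1$ and $G=3R_1$, for any $R_1\ge t$.

Each hypothesis has Kullback–Leibler divergence at most $4t^2/\sigma^2$ from the uniform law. So $T$ samples carry mutual information at most $\frac14\log d$ about a uniform index $j$. By Fano's inequality, every test errs with probability at least $1/2$. The minimizers are $\sqrt2\,t$ apart. Hence every estimator has, for some $j$, squared error at least $\sigma^2\log d/(32T)$ with probability at least $1/2$.

## Appendix D: Implementation

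The $y$-update in (2) consists of entrywise soft thresholding, singular value soft thresholding, and clipping to $[-a,a]$.

After centering, the $\theta$-update and the $S$-update minimize

$$\langle v,u\rangle+\frac\rho2|u|^2+8\rho_x\log d\,\|u\|_q^2\quad\text{over }\|u\|_1\le R,$$

for a known $v$. When $v\neq0$, the nonzero entries of the solution have signs opposite to those of $v$, and

$$\rho|u_j|+\mu|u_j|^{q-1}=(|v_j|-\nu)_+ .$$

The coordinates are coupled only through two scalars: the multiplier $\nu$ of the ball, and $\mu=16\rho_x\log d\,\|u\|_q^{2-q}$. The $L$-update is the same problem, with $2\rho$ in place of $\rho$, on the singular values of its linear term.

## References

[ANW1] A. Agarwal, S. Negahban and M. Wainwright. Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. NIPS, 2012.

[ANW2] A. Agarwal, S. Negahban and M. Wainwright. Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Ann. Statist.* 40:1171–1197, 2012.

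[BCL] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115:463–482, 1994.

[FJL] G. Fort, A. Juditsky and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.

[HY] B. He and X. Yuan. On the $O(1/n)$ convergence rate of the Douglas–Rachford alternating direction method. *SIAM J. Numer. Anal.* 50:700–709, 2012.

[IBJP] S. Ilandarideva, Y. Bekri, A. Juditsky and V. Perchet. Stochastic mirror descent for large-scale sparse recovery. arXiv:2210.12882, 2022.

[JKT] A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365, 2020.

[LD] D. Levy and J. Duchi. Necessary and sufficient geometries for gradient methods. arXiv:1909.10455, 2019.

[NJLS] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19:1574–1609, 2009.

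[NRWY] S. Negahban, P. Ravikumar, M. Wainwright and B. Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27:538–557, 2012.

[OHTG] H. Ouyang, N. He, L. Tran and A. Gray. Stochastic alternating direction method of multipliers. ICML, 2013.

[SAJ] H. Sedghi, A. Anandkumar and E. Jonckheere. Multi-step stochastic ADMM in high dimensions: Applications to sparse optimization and noisy matrix decomposition. arXiv:1402.5131, 2014.

[WB] H. Wang and A. Banerjee. Online alternating direction method (longer version). arXiv:1306.3721, 2013.
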